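# Distributed Bandit Learning without Load Balancing: A Short Proof of Near-Optimal Regret with Little Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Hu, Chen and Wang showed that $M$ agents can nearly match the regret of a centralized bandit learner while exchanging few numbers. We derive their four upper bounds from two short arguments, whose only imported probabilistic tool is Hoeffding's inequality. For $K$-armed bandits, a deterministic protocol has expected regret $O(\sqrt{MKT\log T})$ and always sends $O(M\log M)$ numbers. It overwrites each bad arm with the current best arm instead of deleting it, so work never has to be redistributed. For $d$-dimensional linear bandits, the same schedule gives regret $O(d\sqrt{MT\log T})$ with $O(Md\log M)$ numbers. A faster schedule replaces $\log M$ by $\log\log M$ in both costs.

## 1 Introduction

When several agents face the same bandit, each can benefit from what the others observe, but forwarding every observation is expensive. Wang, Hu, Chen and Wang [14] asked how much must be sent to approach centralized performance. Their main result consists of four upper bounds, two for multi-armed bandits (MAB) and two for linear bandits. In each pair, one bound is independent of the horizon and the other depends more mildly on the size of the problem. Each has its own protocol and proof.

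The central difficulty for MAB is keeping communication independent of the number of arms. If the agents divide the arms and eliminate bad ones, some agents run out of work. The proof in [14] moves arms between agents, randomizes the initial division to make these moves cheap, and then removes the public randomness by a separate argument.

We show that none of these steps is needed. An agent that loses an arm can spend the freed pulls on the empirically best arm. Those pulls may be redundant, but they incur little regret, and a worst-case bound requires nothing more.

### 1.1 Problem Setting

We use the setting of [14]. Logarithms are natural unless a base is shown.

**Communication Model** Each of $M$ agents acts once at each of $T$ synchronous steps, and $T$ is known. Between steps, agents may exchange messages with a server. Every integer or real number sent costs one unit, so sending a number to all agents costs $M$. When $M=1$, the agent does the server's work and nothing is sent.

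**Distributed Multi-armed Bandits** Each pull of arm $a\in[K]$ gives an independent reward in $[0,1]$ with mean $\mu(a)$. The *gap* of $a$ is $\mu^*-\mu(a)$, where $\mu^*=\max_a\mu(a)$. We assume $T>\max\{M,K\}$, which follows from the assumption $T>M\log M+K$ of [14].

**Distributed Linear Bandits** All parties know a compact action set $\mathcal D\subset\mathbb R^d$, scaled to lie in the unit ball. Playing $x$ gives reward $\langle\theta^*,x\rangle+\eta$. The noise terms are independent, have mean zero and lie in $[-1,1]$. We assume $T>M$ and $\|\theta^*\|\le S$ for a known constant $S$. For any $\theta\in\mathbb R^d$, put
$$\Delta_\theta(x)=\max_{z\in\mathcal D}\langle\theta,z\rangle-\langle\theta,x\rangle .$$
The *gap* of $x$ is $\Delta_{\theta^*}(x)$, which is at most $2S$.

In both problems, the regret $REG(T)$ is the sum of the gaps of all $MT$ actions played.

### 1.2 Our Results

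| Setting | Result | Expected regret | Communication |
|---|---|---|---|
| MAB | [14, Theorem 1] | $O(\sqrt{MKT\log T})$ | $O(MK\log M)$ |
| | [14, Theorems 3 and 7] | $O(\sqrt{MKT\log T})$ | $O(M\log T)$ expected, $O(M\log T+K)$ always |
| | [15, Theorem 1] | $O(\sqrt{MKT\log T})$ | $O(M\log(MK))$ expected |
| | **Theorem A** | $O(\sqrt{MKT\log T})$ | $O(M\log M)$ always |
| Linear | [14, Theorem 2] | $O(d\sqrt{MT\log^2T})$ | $O(M^{1.5}d^3)$ |
| | [14, Theorem 4] | $O(d\sqrt{MT\log T})$ | $O((Md+d\log\log d)\log T)$ |
| | **Theorem B** | $O(d\sqrt{MT\log T})$ | $O(Md\log M)$ always |

Table 1: Earlier guarantees and those proved here.

Since $M<T$, each of our theorems implies all the earlier guarantees in its half of the table. We attain these guarantees with new protocols, and use no lemma from [14] or its revised version [15]. The separate $\Omega(M)$ lower bound of [14] is not reproved here. Nor is its remark that Theorem 2 extends beyond the above setting to time-varying action sets.

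## 2 Related Work

**Multi-armed Bandits** Our test for a bad arm is the usual one from phased elimination [3, 6]. The faster schedule in Section 4.1 is a variant of the grids used for batched bandits [8, 12].

**Linear Bandits** Combining elimination with experimental design is standard [10]. We use a design made of exactly as many points as there are pulls. Lemma 3.4 is a regularized form of the known argument behind Fedorov's exchange method [7, 11], and we include its proof.

**Distributed Bandits** The closest work is [14, 15]. Testing local arms against one broadcast maximum comes from [14]. An initial period without communication, which removes $T$ from the cost, comes from [15]. That version still relies on random allocation and rebalancing.

Giving each agent a fixed block of arms, supplemented by recommended arms, appears in Chawla et al. [5] and Agarwal et al. [1]. This is the nearest precedent for our overwriting rule. The bound in [1] is $\tilde O(\sqrt{(K/M+M)T})$ regret per agent with $O(M^2\log T)$ messages in total, so it does not recover the results above. Barnea et al. [4] treat general networks, but their protocol with few rounds uses messages whose length grows linearly with $K$.

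For linear bandits, Amani et al. [2] obtain communication $O(Md\log\log(MT))$ for finite action sets drawn from a known distribution. As in their protocol, our agents upload reward-weighted sums of actions and no Gram matrices. Salgia and Zhao [13] study bit complexity when the action set is the unit ball.

To our knowledge, the overwriting proof of Theorem A and the one-vector update in Theorem B are new.

## 3 Fixed-schedule Protocols

We use Hoeffding's inequality [9] in the following form. If $X_1,\dots,X_n$ are independent with mean zero, and $X_j$ lies in an interval of length $c_j$, then
$$\Pr\Big[\Big|\sum_jX_j\Big|>s\Big]\le2\exp\Big(-2s^2\Big/\sum_jc_j^2\Big).$$

### 3.1 The Schedule

Both protocols run in phases $l=0,1,\dots,L$. Phase $l$ lasts $\tau_l=4^l$ steps, except that phase $L$ stops at time $T$ and ends without an update.

Phase $l$ is *solo* if $\tau_l\le T/M$, and *joint* otherwise. In a solo phase, each agent is a *group* of size $q_l=1$ and sends nothing. In a joint phase, all agents form one group of size $q_l=M$. Phase $0$ is solo. We write $n_l=q_l\tau_l$ for the number of pulls a group makes in a full phase.

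**Lemma 3.1.** *We have $n_{l+1}\ge4n_l$, there are at most $J=2+\log_4M$ joint phases, and*
$$\sum_{l<L}\frac{\tau_{l+1}}{\sqrt{n_l}}\le16\sqrt{T/M}.$$

*Proof.* The first claim holds because $q_l$ is nondecreasing. The second holds because every joint phase $l<L$ has $T/M<4^l\le T$. The $l$-th summand equals $4\sqrt{\tau_l/q_l}$, which is at most $4\sqrt{T/M}$ for either kind of phase. Within each kind the summands double, so each kind contributes at most $8\sqrt{T/M}$. ∎

### 3.2 An Overwriting-based Protocol for Multi-armed Bandits

#### 3.2.1 Protocol Sketch

A group keeps a list of $K$ *slots*, each holding an arm. A slot that performs poorly receives a copy of the arm in the best slot. The list never shrinks, so one division of the slots among the agents works for all joint phases.

#### 3.2.2 Protocol Description

Number the members of a group $1,\dots,q$. Member $i$ *serves* slot $k$ if $i\equiv k\pmod{\min\{q,K\}}$. Every member serves some slot, and every slot is served. Set
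$$\varepsilon_l=\sqrt{8K\log T/n_l}.$$

> **Protocol A.** Each agent starts with the list $(a_1,\dots,a_K)=(1,\dots,K)$. In phase $l$, each group does the following.
>
> 1. For $\tau_l$ steps, each member cycles through the slots it serves, pulling arm $a_k$ for slot $k$.
> 2. Let $\hat\mu_k$ be the average reward of slot $k$ in this phase, or $0$ if it had no pulls. Let $w$ be a slot with the largest average.
> 3. Set $a_k\leftarrow a_w$ for every $k$ with $\hat\mu_k<\hat\mu_w-2\varepsilon_l$.
>
> *Merge.* When the first joint phase begins, slot $k$ of the common list is copied from slot $k$ of the lowest-numbered agent that now serves it.

#### 3.2.3 Analysis

**Lemma 3.2.** *With probability at least $1-2/T$, step 2 gives $|\hat\mu_k-\mu(a_k)|\le\varepsilon_l$ for every phase $l<L$, every group and every slot.*

*Proof.* The claim is trivial when $\varepsilon_l\ge1$, so we may assume $n_l\ge2K$. If $q_l\le K$, a member serves at most $\lceil K/q_l\rceil\le2K/q_l$ slots. If $q_l>K$, each member serves one slot, and each slot has at least $\lfloor q_l/K\rfloor\ge q_l/(2K)$ members. In both cases a slot gets at least $\lfloor n_l/(2K)\rfloor\ge n_l/(4K)$ pulls.

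Conditional on earlier phases, the slot's arm and number of pulls are fixed. Hoeffding's inequality bounds its failure probability by $2\exp(-n_l\varepsilon_l^2/(2K))=2T^{-4}$. There are at most $TMK\le T^3$ choices of phase, group and slot. ∎

**Lemma 3.3.** *On the event of Lemma 3.2, every arm pulled in phase $l+1$ has gap at most $4\varepsilon_l$.*

*Proof.* Fix an optimal arm $k^*$. We show by induction that $a_{k^*}=k^*$ in every list. This holds initially. If it holds during phase $l$, then
$$\mu^*-\varepsilon_l\le\hat\mu_{k^*}\le\hat\mu_w\le\mu^*+\varepsilon_l,$$
so slot $k^*$ is not overwritten. Moreover, every slot $k$ that is not overwritten, including $w$, satisfies
$$\mu(a_k)\ge\hat\mu_k-\varepsilon_l\ge\hat\mu_w-3\varepsilon_l\ge\mu^*-4\varepsilon_l .$$
All other slots receive $a_w$, so the whole new list obeys the gap bound. The merge copies entries without changing their positions, and therefore preserves both properties. ∎

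**Theorem A.** *Protocol A has expected regret $O(\sqrt{MKT\log T})$. On every execution it sends $O(M\log M)$ numbers.*

*Proof.* **Regret:** Phase $0$ costs at most $M$. Failure of the event in Lemma 3.2 contributes at most $MT\cdot2/T=2M$. Lemmas 3.3 and 3.1 give
$$\mathbb E[REG(T)]\le3M+4M\sum_{l<L}\tau_{l+1}\varepsilon_l\le3M+64\sqrt{8MKT\log T},$$
and $M\le\sqrt{MT}$.

**Communication:** If $K\ge M$, each slot of the common list is served by one agent, who stores it, so the merge is free. After a joint phase, each agent uploads the pair $(\hat\mu_k,a_k)$ of its best slot. The server returns the best pair to everyone, and step 3 is done locally. This costs $4M$ numbers.

If $K<M$, the server collects the list at the merge, at cost $K<M$, and maintains it from then on. In each joint phase it sends every agent one arm and receives one average, from which it performs steps 2 and 3. This costs $2M$ numbers.

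In both cases the total is at most $4MJ$. ∎

### 3.3 A One-vector Protocol for Linear Bandits

#### 3.3.1 Protocol Sketch

A group now samples from a set $A$ of active actions. Ordinary elimination describes $A$ through all past estimates, so sharing it after the solo phases would cost an amount depending on $T$. We describe $A$ by the near-optimal actions of a single vector. That vector is chosen to fit the latest data and to rate every inactive action as bad. With high probability such a vector exists, because $\theta^*$ is one.

#### 3.3.2 Protocol Description

If $d>T$, playing a fixed action has regret at most $2SMT\le2Sd\sqrt{MT}$ and needs no communication. We therefore assume $d\le T$. For this protocol, set
$$\beta=S+\sqrt{8d\log T},\qquad\varepsilon_l=\beta\sqrt{2d/n_l}.$$
All ties are broken lexicographically.

> **Protocol B.** Each agent starts with $A=\mathcal D$. In phase $l$, with $n=n_l$, each group does the following.
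>
> 1. Choose $(x_1,\dots,x_n)\in A^n$ to maximize $\det V$, where $V=I+\sum_jx_jx_j^\top$. Member $i$ plays the $i$-th block of $\tau_l$ actions in this sequence.
> 2. With $y_j$ the reward for $x_j$, compute $\hat\theta=V^{-1}\sum_jy_jx_j$.
> 3. Call $\theta\in\mathbb R^d$ *plausible* if
> $$|\langle\theta-\hat\theta,x\rangle|\le\varepsilon_l\ \text{ for all }x\in A,\qquad\Delta_\theta(x)\ge12\varepsilon_l\ \text{ for all }x\in\mathcal D\setminus A.$$
> Let $\phi$ be a plausible vector of least norm, or $0$ if there is none.
> 4. Replace $A$ by $A'=\{x\in\mathcal D:\Delta_\phi(x)\le11\varepsilon_l\}$.
>
> *Merge.* When the first joint phase begins, everyone adopts the last vector $\phi$ of agent 1, and hence its active set.

These choices exist because active sets are nonempty and compact, and the set of plausible vectors is closed.

#### 3.3.3 Analysis

**Lemma 3.4.** *In step 1, every $x\in A$ satisfies $x^\top V^{-1}x\le2d/n$.*

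*Proof.* Put $x_{n+1}=x$, $W=V+xx^\top$ and $h_j=x_j^\top W^{-1}x_j$ for $j\le n+1$. Then
$$\det(W-x_jx_j^\top)=(1-h_j)\det W.$$
By the choice of $V$, the left side is largest at $j=n+1$, so $h_{n+1}$ is the smallest $h_j$. Since $\sum_jh_j=\operatorname{tr}(I-W^{-1})\le d$, we get $h_{n+1}\le d/n$. Finally, $xx^\top\preceq I\preceq V$ gives $W\preceq2V$, and hence $V^{-1}\preceq2W^{-1}$. ∎

**Lemma 3.5.** *With probability at least $1-2/T$, step 2 gives $|\langle\hat\theta-\theta^*,x\rangle|\le\varepsilon_l$ for every phase $l<L$, every group and every $x\in A$.*

*Proof.* Condition on earlier phases, which fixes the $x_j$. Let $\eta_j$ be the noise in $y_j$, and put $v_j=V^{-1/2}x_j$ and $Z=\sum_j\eta_jv_j$. Since $\sum_jv_jv_j^\top\preceq I$, each coordinate of $Z$ has the form $\sum_jb_j\eta_j$ with $\sum_jb_j^2\le1$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{8\log T}$ with probability at most $2T^{-4}$.

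There are at most $TMd\le T^3$ choices of phase, group and coordinate. So with probability at least $1-2/T$, every phase and group has
$$\|V^{1/2}(\hat\theta-\theta^*)\|=\|Z-V^{-1/2}\theta^*\|\le\sqrt{8d\log T}+S=\beta.$$
Cauchy–Schwarz and Lemma 3.4 finish the proof. ∎

**Lemma 3.6.** *On the event of Lemma 3.5, every action played in phase $l+1$ has gap at most $15\varepsilon_l$.*

*Proof.* We maintain the invariant that, in phase $l$, every action outside a group's active set has gap at least $12\varepsilon_l$. It is vacuous for $l=0$.

Suppose it holds in phase $l<L$. Then $\theta^*$ is plausible, so $\phi$ is too. Plausibility forces both $\langle\theta^*,\cdot\rangle$ and $\langle\phi,\cdot\rangle$ to attain their maxima over $\mathcal D$ inside $A$. On $A$ these functions differ by at most $2\varepsilon_l$, so their maxima do too. Therefore
$$|\Delta_\phi(x)-\Delta_{\theta^*}(x)|\le4\varepsilon_l\qquad\text{for all }x\in A.$$

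Plausibility of $\phi$ also gives $A'\subseteq A$. Thus actions in $A'$ have gap at most $15\varepsilon_l$, and actions in $A\setminus A'$ have gap more than $7\varepsilon_l$. Actions outside $A$ have gap at least $12\varepsilon_l$ by the invariant. Lemma 3.1 gives $12\varepsilon_{l+1}\le6\varepsilon_l$, so the invariant holds for $A'$ in phase $l+1$. The merge only selects one of these sets $A'$. ∎

**Theorem B.** *Protocol B has expected regret $O(d\sqrt{MT\log T})$. On every execution it sends $O(Md\log M)$ numbers.*

*Proof.* **Regret:** Phase $0$ costs at most $2SM$. Failure of the event in Lemma 3.5 contributes at most $4SM$. Lemmas 3.6 and 3.1 give
$$\mathbb E[REG(T)]\le6SM+15M\sum_{l<L}\tau_{l+1}\varepsilon_l\le6SM+240\beta\sqrt{2dMT}=O(d\sqrt{MT\log T}).$$

**Communication:** Agent 1 uploads $\phi$ at the merge. At the start of each joint phase, the server sends the current $\phi$ to all agents. Every party can then compute the same $A$, the same $x_1,\dots,x_n$ and the same $V$. At the end of the phase, each agent uploads its part of $\sum_jy_jx_j$, and the server computes the next $\phi$. The total is at most $d+2MdJ$. ∎

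*Remark.* If $\mathcal D$ is not closed, run the protocol on its closure and play a point of $\mathcal D$ within $1/(MT)$ of each prescribed action. Each mean reward moves by at most $S/(MT)$. This adds at most $S$ to the regret and at most $S$ to $\|Z\|$, so it suffices to increase $\beta$ by $S$.

## 4 Discussion

### 4.1 A Faster Schedule

The two theorems use the growth of the phase lengths only through Lemma 3.1, so we are free to speed it up.

**Corollary C.** *For $M\ge3$, the regret bounds of Theorems A and B are attainable with worst-case communication $O(M\log\log M)$ and $O(Md\log\log M)$, respectively.*

*Proof.* Keep the schedule through the first joint phase. After each joint phase $l<L$, set
$$\tau_{l+1}=4\tau_l\big\lceil(T/\tau_l)^{1/3}\big\rceil.$$
We still have $n_{l+1}\ge4n_l$. For joint $l<L$, the summand in Lemma 3.1 is at most $8T^{1/3}\tau_l^{1/6}/\sqrt M$. These bounds grow by a factor of at least $4^{1/6}$ per phase and never exceed $8\sqrt{T/M}$. The sum therefore remains $O(\sqrt{T/M})$.

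The ratio $\rho_l=T/\tau_l$ is below $M$ in the first joint phase, and thereafter $\rho_{l+1}\le\rho_l^{2/3}/4$. After $j$ further phases it is at most $M^{(2/3)^j}$, which is at most $8$ for some $j=O(\log\log M)$. One phase later it is at most $1$, and that phase reaches the horizon. Hence we may take $J=O(\log\log M)$. ∎

### 4.2 Comparison with the Earlier Proofs

| Ingredient in [14, 15] | Replacement here |
|---|---|
| Reallocating arms and bounding the cost of doing so | Fixed slots, with bad entries overwritten |
| Random allocation and a Chernoff bound on the loads | Assignment by residue classes |
| Newman's argument over a net of bandit instances | Not needed, since the protocol is deterministic |
| A separate UCB protocol with distributed counters | Not needed, since Theorem A gives its bound |
| Approximate $G$-optimal designs with small support, followed by rounding and scheduling | One exchange in a determinant (Lemma 3.4) |
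| A covering of the action set | A union bound over $d$ coordinates |
| Self-normalized concentration, elliptical potentials, and good and bad epochs | Solo phases and the one-vector update |

### 4.3 Future Work

For MAB, a factor of $\log\log M$ separates Corollary C from the $\Omega(M)$ lower bound of [14], and we leave this gap open. Theorem B concerns regret and communication only. Its optimization steps may be expensive, and an efficient implementation for large action sets would be useful.
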